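# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR RECURSIVE KERNEL DENSITY ESTIMATORS UNDER A WEAK DEPENDENCE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the recursive kernel estimator, with bandwidths $b_n\downarrow0$, of the marginal density $f$ of a stationary sequence in $R^d$. Suppose that two stretches of the sequence of total length $k$, separated by $l$ steps, are within $Ck^\theta l^{-\nu}$ of independence in total variation, where $\nu>2$. Suppose also that the pair densities differ from the product of the marginals by a bounded amount. Tran (1990) proved asymptotic normality in this setting by means of large and small blocks. We give a proof without blocks, based on one first-order Taylor expansion. Under his assumptions on the kernel and on the regularity of $b_n$, the estimator, centred at its mean, is asymptotically normal at every Lebesgue point of $f$ provided $n^{\nu-2\theta-1}b_n^{d(\nu+1)}\to\infty$. This single condition replaces his three and follows from them. When it holds with a power of $n$ to spare, the same moment estimates give his almost sure rate for the centred estimator, uniformly on compact sets near which $f$ is bounded.

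*Key words and phrases:* Asymptotic normality, characteristic function, uniform convergence, absolute regularity, recursive density estimation, bandwidth.

## 1. Introduction

When observations arrive one at a time, it is convenient to have a density estimator that can be updated at each step. Let $X_t$ be a strictly stationary $R^d$-valued sequence with marginal density $f$. Given a kernel $K$ and positive bandwidths $b_n\downarrow0$, the estimator of Wolverton and Wagner (1969) and Yamato (1971) is

$$\hat f_n(x)=n^{-1}\sum_{j=1}^nK_j(x-X_j),\qquad K_j(u)=b_j^{-d}K(u/b_j).\tag{1.1}$$

Tran (1990) studied it under the following condition. We write $f_\xi$ for the density of a random vector $\xi$, and $C$ for constants that may change from line to line.

DEFINITION 1.1. Suppose all finite-dimensional densities of $X_t$ exist. The sequence is *absolutely regular in the locally transitive sense* (ARLT) if there are $\theta\ge0$ and $\varphi(l)\downarrow0$ such that

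$$\iint|f_{\xi,\eta}-f_\xi f_\eta|\le C(k+p)^\theta\varphi(l)\tag{1.2}$$

for $\xi=(X_1,\dots,X_k)$, $\eta=(X_{k+l+1},\dots,X_{k+l+p})$ and all $k,l,p\ge1$.

We shall take $\varphi(l)=O(l^{-\nu})$ with $\nu>2$. Let $\xi$ and $\eta$ be subvectors of $(X_1,\dots,X_n)$ such that every index in $\eta$ exceeds every index in $\xi$ by at least $m\ge1$. Then

$$\iint|f_{\xi,\eta}-f_\xi f_\eta|\le Cn^\theta m^{-\nu}.\tag{1.3}$$

Indeed, integrating out coordinates does not increase the left side, and that side never exceeds 2. If $\xi$ and $\eta$ are single observations, the factor $n^\theta$ can be omitted, by stationarity.

The main result of Tran (1990), his Theorem 2.1, is the asymptotic normality of $\hat f_n(x)$. His proof uses Bernstein's blocks, as do the related proofs of Masry (1986) and Amiri (2012). One chooses two block lengths, discards the small blocks and a remainder, makes the large blocks independent, identifies their variance, and verifies Lindeberg's condition for them. None of these steps occurs in our proof of that theorem. We compare the characteristic function of the sum directly with the product of the characteristic functions of its individual terms. The only parameter is one lag, which does not depend on the bandwidth.

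Proofs without blocks are known under other dependence conditions; see Rio (1995), Coulon-Prieur and Doukhan (2000), El Machkouri (2011) and Neumann (2013). The shortest we know, and the closest to ours, is that of Bardet *et al.* (2008). Their Lemma 3 reduces the problem to the covariances between $e^{itS_{k-1}}$ and $e^{itY_k}$, where $S_k=Y_1+\dots+Y_k$, and we begin with the same reduction. However, when the dependence bound grows with the length of the past, their Proposition 4.2 requires the bandwidth to decrease at a polynomial rate. The bound (1.2) grows in this way if $\theta>0$, and Tran's theorem allows $b_n$ to decrease arbitrarily slowly. Our contribution is a short estimate of these covariances that covers his whole range.

The devices in that estimate are not new. Expansion over a window of neighbouring terms appears in Tikhomirov (1980), Bolthausen (1982) and Rio (1995). Cutting a product at its largest gap is familiar from moment inequalities, as in Doukhan and Louhichi (1999). The resulting inequality resembles that of Newman (1980) for associated variables.

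Some hypotheses used in Tran's proofs are missing from his printed statements, and we state them explicitly.

- His Theorem 2.1 uses continuity of $f$ at $x$. We need only a Lebesgue point.
- Part (ii) of each of his theorems uses $\int\|z\||K(z)|\,dz<\infty$, and is false without it (Example 2.1).
- His Theorem 3.1 uses continuity of $f$ and the bound on pair densities. We relax the first to local boundedness, which cannot be omitted (Example 3.1), and we keep the second.

Section 2 contains the proof of asymptotic normality. Section 3 derives the uniform rate from the same moment estimates. The method there is the classical one of Yoshihara (1978, 1984) and Tran (1990), applied once for each dyadic range of sample sizes. No lemma from those papers is assumed.

## 2. Asymptotic normality of $\hat f_n$

For complex random variables write $\operatorname{cov}(U,V)=EUV-EU\,EV$. The first lemma is the key step, and it concerns arbitrary bounded variables.

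LEMMA 2.1. *Let $Y_1,\dots,Y_n$ be real, with $EY_j=0$ and $|Y_j|\le\varepsilon$. Let $m\ge1$ be an integer, and suppose that*

$$|\operatorname{cov}(U,V)|\le\alpha\|U\|_\infty\|V\|_\infty$$

*whenever, for some $s$, $U$ is a bounded complex function of $(Y_j)_{j\le s}$ and $V$ is one of $(Y_j)_{j\ge s+m}$. Put $S_k=Y_1+\dots+Y_k$, with $S_k=0$ for $k\le0$, and $B_k=S_{k-1}-S_{k-2m}$. Then for all real $t$,*

$$\Big|Ee^{itS_n}-\prod_{k=1}^nEe^{itY_k}\Big|\le|t|\sum_{j<k}|\operatorname{cov}(Y_j,e^{itY_k})|+2n\alpha|t|\varepsilon(1+2m|t|\varepsilon)+|t|^3\varepsilon\sum_{k=1}^nEB_k^2.\tag{2.1}$$

PROOF. Since $|Ee^{itY_k}|\le1$, induction shows that the left side is at most $\sum_k|c_k|$, where

$$c_k=Ee^{itS_k}-Ee^{itS_{k-1}}Ee^{itY_k}.$$

Fix $k$, and put $U=e^{itS_{k-2m}}$ and $W=e^{itY_k}-Ee^{itY_k}$. Then $EW=0$, $|W|\le2|t|\varepsilon$ and $c_k=E[Ue^{itB_k}W]$. From $|e^{iy}-1-iy|\le y^2/2$ we get

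$$|c_k|\le|E[UW]|+|t|\sum_j|E[UY_jW]|+|t|^3\varepsilon EB_k^2,$$

where the sum is over the positive $j$ with $k-2m<j<k$. The first term is at most $2\alpha|t|\varepsilon$.

Each such $j$ is at distance at least $m$ from $k$ or from $k-2m$. In the first case write

$$E[UY_jW]=\operatorname{cov}(UY_j,W),$$

and in the second write

$$E[UY_jW]=EU\,E[Y_jW]+\operatorname{cov}(U,Y_jW).$$

In both cases $|E[UY_jW]|\le|\operatorname{cov}(Y_j,e^{itY_k})|+2\alpha|t|\varepsilon^2$. There are fewer than $2m$ values of $j$, so summing over $j$ and $k$ gives (2.1). ∎

We now return to the estimator. The assumptions are numbered as in Tran (1990).

ASSUMPTION 1. The kernel is Lipschitz, $\int K=1$, and its radial majorant $Q(z)=\sup_{\|y\|\ge\|z\|}|K(y)|$ is integrable. (Being Lipschitz and integrable, $K$ is bounded.)

ASSUMPTION 2. The averages $n^{-1}\sum_{j=1}^n(b_n/b_j)^d$ have a limit $\hat\theta_d$.

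ASSUMPTION 3. (i) There is an $M<\infty$ such that $|f_{X_1,X_{1+l}}(u,v)-f(u)f(v)|\le M$ for all $u,v$ and $l\ge1$.

(ii) The sequence is ARLT, and $\varphi(l)=O(l^{-\nu})$ for some $\nu>2$.

From here on, for given $n$ and $x$ and for $1\le j\le n$, let

$$\varepsilon_n=(nb_n^d)^{-1/2},\qquad g_j(u)=(b_n^d/n)^{1/2}K_j(x-u),\qquad Y_j=g_j(X_j)-Eg_j(X_j).$$

Then $S_n=(nb_n^d)^{1/2}(\hat f_n(x)-E\hat f_n(x))$. Since $b_j\ge b_n$,

$$|g_j|\le C\varepsilon_n,\qquad|Y_j|\le C\varepsilon_n,\qquad\int|g_j|\le C(b_n^d/n)^{1/2}.\tag{2.2}$$

Also

$$EY_j^2=n^{-1}(b_n/b_j)^ds_j(x),\qquad\text{where }s_j(x)=b_j^d\operatorname{var}K_j(x-X_1).\tag{2.3}$$

The next lemma is a form of the usual covariance estimate for kernel sums (cf. Masry (1986)).

LEMMA 2.2. *Let Assumptions 1 and 3 hold, and let $w$ be a complex function on $R$ with Lipschitz constant 1. For $k\le n$ and $I\subset\{1,\dots,n\}$,*

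$$\sum_{j<k}|\operatorname{cov}(Y_j,w(Y_k))|\le Cn^{-1}b_n^{d(1-2/\nu)},\tag{2.4}$$

$$E\Big(\sum_{j\in I}Y_j\Big)^2\le\Big(C+\sup_js_j(x)\Big)\frac{|I|}n.\tag{2.5}$$

*The constants do not depend on $n,k,x,w$ or $I$.*

PROOF. Let $\mu=Eg_k(X_k)$ and $G(v)=w(g_k(v)-\mu)-w(-\mu)$, so that $|G|\le|g_k|$. Then

$$\operatorname{cov}(Y_j,w(Y_k))=\iint g_j(u)G(v)\{f_{X_j,X_k}(u,v)-f(u)f(v)\}\,du\,dv.$$

Put $l=k-j$. By (2.2) and Assumption 3(i), the modulus of this integral is at most $Cn^{-1}b_n^d$. By (2.2) and (1.3) for single observations, it is also at most $Cn^{-1}b_n^{-d}l^{-\nu}$. Summing the first bound over $l\le b_n^{-2d/\nu}$ and the second over the remaining $l$ gives (2.4). To obtain (2.5), expand the square and use (2.3) and (2.4) with $w(y)=y$. ∎

ASSUMPTION 4. The first partial derivatives of $f$ exist and are bounded, $\sum_{j\le n}b_j=O(nb_n)$, and $\int\|z\||K(z)|\,dz<\infty$.

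THEOREM 2.1. (i) *Let Assumptions 1–3 hold, and let $x$ be a Lebesgue point of $f$, for instance a point of continuity. Suppose $b_n\downarrow0$ and*

$$n^{\nu-2\theta-1}b_n^{d(\nu+1)}\to\infty.\tag{2.6}$$

*Then $(nb_n^d)^{1/2}(\hat f_n(x)-E\hat f_n(x))$ converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=\hat\theta_df(x)\int K^2$.*

(ii) *If Assumption 4 also holds and $nb_n^{d+2}\to0$, then $E\hat f_n(x)$ may be replaced by $f(x)$.*

*Remark* 2.1. Tran imposes three conditions on the size of $b_n$. The last, his (2.19), says that $n^{\nu-2\theta-1}b_n^{d(3\nu-2\gamma\nu+1)}\to\infty$ for some $\gamma<1-1/\nu$. As $3\nu-2\gamma\nu+1>\nu+1$, this implies (2.6). His (2.17) and (2.18) are not needed, and our Assumption 2 is only the case $r=1$ of his.

PROOF OF THEOREM 2.1(i). We use the standard theorem on approximate identities (Stein and Weiss (1971), Chapter I, Theorem 1.25): if $H$ has an integrable radial majorant, then

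$$\int b^{-d}H((x-u)/b)f(u)\,du\to f(x)\int H\qquad(b\to0)$$

at every Lebesgue point of $f$. Taking $H=K^2$ and $H=K$ shows that $s_j(x)\to f(x)\int K^2$. In particular, $\sup_js_j(x)<\infty$. Since $b_n/b_j\le1$, it follows from (2.3) and Assumption 2 that $\sum_jEY_j^2\to\sigma^2$.

By (2.6), $\varepsilon_n\to0$. Lindeberg's theorem for independent variables distributed as the $Y_j$ therefore gives

$$\prod_{k=1}^nEe^{itY_k}\to e^{-\sigma^2t^2/2}.$$

Now let

$$\tau=\frac{1+\theta}{1+\nu},\qquad m=\lceil n^\tau\rceil.$$

Condition (2.6) says exactly that $m\varepsilon_n\to0$. By (1.3) and (2.2), Lemma 2.1 applies with $\varepsilon=C\varepsilon_n$ and $\alpha=Cn^\theta m^{-\nu}$. The choice of $m$ gives $n\alpha\le Cm$, and (2.5) gives $\sum_kEB_k^2\le Cm$. For fixed $t\ne0$, use (2.4) with $w(y)=e^{ity}/t$ to bound the first term of (2.1). We obtain

$$\Big|Ee^{itS_n}-\prod_{k=1}^nEe^{itY_k}\Big|=O\big(b_n^{d(1-2/\nu)}+m\varepsilon_n\big)\to0.$$

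Hence $Ee^{itS_n}\to e^{-\sigma^2t^2/2}$. ∎

PROOF OF THEOREM 2.1(ii). Under Assumption 4, $f$ is Lipschitz. Hence, uniformly in $x$,

$$|E\hat f_n(x)-f(x)|\le n^{-1}\sum_{j=1}^n\int|K(z)|\,|f(x-b_jz)-f(x)|\,dz\le Cn^{-1}\sum_{j=1}^nb_j\le Cb_n.\tag{2.7}$$

The assertion follows because $(nb_n^d)^{1/2}b_n\to0$. ∎

*Remark* 2.2. One could instead estimate $c_k$ by removing one lag at a time from $S_{k-1}$. The term at lag $l$ is then bounded by $Cn^{-1}\min(b_n^d,\,n^\theta b_n^{-d}l^{-\nu})$, and the total by $C(n^\theta b_n^{d(\nu-2)})^{1/\nu}$. This suffices when $\theta=0$, but not in general. For $d=\theta=1$, $\nu=6$ and $b_n=n^{-1/5}$, that bound diverges, although Tran's conditions hold with $\gamma=1/2$. In Lemma 2.1 the factor $n^\theta$ enters only at the long lag $m$.

*Example* 2.1. The moment condition on $K$ in Assumption 4 cannot be omitted. Let $d=1$, let the $X_t$ be independent standard normal variables, and take

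$$K(z)=\tfrac14(1+|z|)^{-3/2},\qquad b_n=n^{-2/5}.$$

All printed hypotheses of Tran's Theorems 2.1(ii) and 3.1(ii) hold, with $\theta=0$, $\nu=8$ and $\gamma=1/2$. However, for some $c>0$,

$$f(0)-EK_j(-X_1)\ge(f(0)-f(1))\int_{|z|>1/b_j}K\ge cb_j^{1/2}.$$

Thus $(nb_n)^{1/2}(f(0)-E\hat f_n(0))\ge cn^{1/10}$. Together with Theorem 2.1(i), this rules out both conclusions.

## 3. Uniform convergence of $\hat f_n$

Let $D\subset R^d$ be compact, and put $\Psi(n)=(\log n)^{1/2}(nb_n^d)^{-1/2}$.

LEMMA 3.1. *If Assumption 1 holds and $f$ is bounded on a neighbourhood of $D$, then $\sup_{x\in D}\sup_js_j(x)<\infty$.*

PROOF. We have $s_j(x)\le\int b_j^{-d}K^2((x-u)/b_j)f(u)\,du$. Choose $\rho>0$ so that $f$ is bounded within distance $\rho$ of $D$. The region $\|x-u\|\le\rho$ contributes at most $C\int K^2$. Since $Q$ is radially decreasing and integrable, $K^2(z)\le CQ(z)\le C\|z\|^{-d}$. The remaining region therefore contributes at most $C\rho^{-d}$. ∎

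LEMMA 3.2. *Let Assumption 3(ii) hold. Let $\xi_1,\dots,\xi_r$ be subvectors of $(X_1,\dots,X_N)$ such that every index in $\xi_{k+1}$ exceeds every index in $\xi_k$ by at least $m$. Replacing them by independent vectors with the same marginal laws changes the probability of any event they determine by at most $C(r-1)N^\theta m^{-\nu}$.*

PROOF. By (1.3), replacing $f_{\xi_1,\dots,\xi_r}$ by $f_{\xi_1,\dots,\xi_{r-1}}f_{\xi_r}$ costs at most $CN^\theta m^{-\nu}$ in $L_1$. Repeat this with the first factor until the density is a product. ∎

THEOREM 3.1. (i) *Let Assumptions 1 and 3 hold, and let $f$ be bounded on a neighbourhood of $D$. Suppose $b_n\downarrow0$ and, for some $\delta>0$,*

$$n^{\nu-2\theta-1-\delta}b_n^{d(\nu+1)}\to\infty.\tag{3.1}$$

*Then $\sup_{x\in D}|\hat f_n(x)-E\hat f_n(x)|=O(\Psi(n))$ a.s.*

(ii) *If Assumption 4 also holds and $nb_n^{d+2}=O(\log n)$, then $\sup_{x\in D}|\hat f_n(x)-f(x)|=O(\Psi(n))$ a.s.*

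*Remark* 3.1. Tran's condition (3.22) implies (3.1) with $\delta=2$. Assumption 2 is not needed here.

PROOF. (i) Write $Y_j(n,x)$ and $S_n(x)$ to display the arguments. We must show that $\sup_D|S_n|=O((\log n)^{1/2})$ a.s. By (3.1), $\varepsilon_n=O(n^{-\kappa})$ for some $\kappa>\tau=(1+\theta)/(1+\nu)$. Fix $a\in(\tau,\kappa)$.

Let $N$ be a large power of 2, and let $m=\lceil N^a\rceil$. Divide $\{1,\dots,N\}$ into consecutive intervals $I_1,I_2,\dots$ of length $m$, the last possibly shorter. For $N/2<n\le N$ and $x\in D$, put

$$Z_k(n,x)=\sum_{j\in I_k,\ j\le n}Y_j(n,x).$$

By (2.2), (2.5) and Lemma 3.1, there is a constant $V>0$ such that

$$|Z_k(n,x)|\le CN^{a-\kappa},\qquad\sum_kEZ_k^2(n,x)\le V.\tag{3.2}$$

Choose $D_N\subset D$ with at most $CN^{2d}$ points, so that each point of $D$ is within $N^{-2}$ of $D_N$. Put $A^2=3V(2d+2)$ with $A>0$, and let $E_N$ be the event that

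$$\Big|\sum_{k\text{ odd}}Z_k(n,x)\Big|>A(\log N)^{1/2}\quad\text{for some }n\in(N/2,N]\text{ and }x\in D_N.$$

Bernstein's inequality states that, for independent centred variables bounded by $B$ with total variance at most $V$, the sum exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2V+2By/3)\}$ (see Boucheron *et al.* (2013), Chapter 2). If the vectors $(X_j)_{j\in I_k}$, $k$ odd, were independent, then by (3.2) each of the at most $CN^{2d+1}$ pairs $(n,x)$ would contribute at most $2N^{-2d-2}$ to the probability of $E_N$, for large $N$. One application of Lemma 3.2 thus gives

$$P(E_N)\le CN^{-1}+CN^{1+\theta}m^{-1-\nu}\le CN^{-1}+CN^{-(1+\nu)(a-\tau)}.$$

This is summable over powers of 2, and the same bound holds for even $k$. By the Borel–Cantelli lemma, almost surely, for all large $N$,

$$|S_n(x)|\le2A(\log N)^{1/2}\qquad(N/2<n\le N,\ x\in D_N).$$

Finally, $b_n^{-d}\le n$ for large $n$, so $S_n(\cdot)$ has Lipschitz constant at most $Cn^{1/2}b_n^{-d/2-1}\le CN^2$. Passing from $D_N$ to $D$ therefore adds only a constant, which proves (i).

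(ii) This follows from (i) and (2.7), since $b_n=O(\Psi(n))$. ∎

*Example* 3.1. Some local condition on $f$ is necessary in part (i). Take $K$ and $b_n$ as in Example 2.1, and let the $X_t$ be independent with density $\frac14|u|^{-1/2}$ on $[-1,1]$. Then $s_j(0)$ is of exact order $b_j^{-1/2}$, so $\operatorname{var}S_n(0)$ is of exact order $n^{1/5}$. The summands tend to zero uniformly, so $S_n(0)$ divided by its standard deviation is asymptotically standard normal. Hence $S_n(0)$ cannot be $O((\log n)^{1/2})$ a.s.

## REFERENCES

Amiri, A. (2012). Asymptotic normality of recursive estimators under strong mixing conditions, arXiv:1211.5767.

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Statist.*, **12**, 154–172.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields, *Ann. Probab.*, **10**, 1047–1050.

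Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford Univ. Press, Oxford.

Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition, *Statist. Probab. Lett.*, **47**, 61–68.

Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities, *Stochastic Process. Appl.*, **84**, 313–342.

El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, *Stat. Inference Stoch. Process.*, **14**, 73–84.

Masry, E. (1986). Recursive probability density estimation for weakly dependent stationary processes, *IEEE Trans. Inform. Theory*, **32**, 254–267.

Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics, *ESAIM Probab. Statist.*, **17**, 120–134.

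Newman, C. M. (1980). Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, **74**, 119–128.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences, *ESAIM Probab. Statist.*, **1**, 35–61.

Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton Univ. Press, Princeton.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.*, **25**, 790–809.

Tran, L. T. (1990). Recursive kernel density estimators under a weak dependence condition, *Ann. Inst. Statist. Math.*, **42**, 305–329.

Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory*, **15**, 258–265.

Yamato, H. (1971). Sequential estimation of a continuous probability density function and mode, *Bull. Math. Statist.*, **14**, 1–12.

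Yoshihara, K. (1978). Probability inequalities for sums of absolutely regular processes and their applications, *Z. Wahrsch. Verw. Gebiete*, **43**, 319–330.

Yoshihara, K. (1984). Density estimation for samples satisfying a certain absolute regularity condition, *J. Statist. Plann. Inference*, **9**, 19–32.
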